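# Smoother Fixed Points Can Retain More: The Long-Horizon Resolution of Unclipped B-Spline Bellman Updates

Claude

*Autonomous unpublished manuscript*

## Summary

B-spline smoothing makes a categorical return representation more dispersed. This paper asks how much of the true return distribution can still be read from it. In exact, unclipped policy evaluation at long horizons, the smoothed fixed points have smaller worst-case ambiguity than the fixed point of the Cramér projection.

## Contribution(s)

Let $\Delta$ be the grid spacing and $H=1/(1-\gamma)$. All results hold for a fixed smoothing order as $H\to\infty$, under Assumption 1: there is no clipping, the reward range is a few cells wider than the kernel, and absorbing states are smoothed like all others.

1. For smoothing order $\alpha\ge2$, the fixed point acts asymptotically as an ideal low-pass filter. It determines the return's characteristic function below an explicit cutoff, and nothing beyond it.

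   **Context:** Inge et al. (2026) introduced these operators and proved convergence, but did not study what the limit identifies.

2. We find the sharp asymptotics of the largest Wasserstein distance between return laws with the same fixed point. It has order $\Delta\sqrt{H/\log H}$ for $\alpha\ge2$, with a constant that decreases along integer orders. For $1\le\alpha<2$ it has order $\Delta\sqrt H$.

   **Context:** The categorical bounds of Rowland et al. (2018; 2024) concern the histogram itself. Our lower bounds apply to every way of post-processing it.

3. Under weak, smooth reward noise of known law, integer order $k\ge2$ determines the clean return law to squared Cramér distance $O(\Delta H^{1/(2k)})$. The Cramér projection stays at order $\Delta\sqrt H$.

   **Context:** Reward perturbations motivated the operators. Our result concerns exact fixed points, not training speed.

## Abstract

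Two Markov decision processes can have the same categorical fixed point and different return distributions. We determine how different they can be for the cardinal B-spline operators $\Psi_\alpha$. We assume that no clipping occurs, that the reward range is a few cells wider than the kernel, and that all states are smoothed. For fixed $\alpha\ge2$ and effective horizon $H\to\infty$, the largest Wasserstein distance is

$$
(1+o(1))\;\pi\Delta\sqrt{\frac{\alpha}{12\,(4\lfloor\alpha\rfloor-3)}\cdot\frac{H}{\log H}} .
$$

One signed convolution recovers the return law to within half this distance, which is asymptotically optimal. For the Cramér projection, no post-processing improves on the order $\Delta\sqrt H$. Weak, smooth reward noise of known law turns this logarithmic separation into a polynomial one in the Cramér distance.

## 1 Introduction

Categorical distributional reinforcement learning stores a histogram of returns and moves each Bellman target back to a fixed grid (Bellemare et al., 2017). Inge et al. (2026) replace the usual Cramér projection $\Psi_1$ by cardinal B-spline (CBS) operators $\Psi_\alpha$, which spread each target over more atoms. The extra dispersion accumulates over the horizon. It is natural to ask whether this destroys information about the return, or only stores it differently.

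Proposition 6 of Inge et al. suggests the former, since it asserts that distances between smoothed measures decrease with the order. That assertion fails as stated. In the interior of a unit grid, $\delta_{1/2}$ and $(\delta_0+\delta_1)/2$ have the same image under $\Psi_1$. Their images under $\Psi_2$ have weights $(1,23,23,1)/48$ and $(4,20,20,4)/48$. The question is therefore open even for one update.

**Our Contribution** We answer it for the unclipped fixed point at long horizons. Most of the accumulated rounding error is a known, nearly Gaussian blur. The rest depends on the environment, and for $\alpha\ge2$ its Fourier transform has a floor of height $H^{3/2-2\lfloor\alpha\rfloor+o(1)}$. The blur can be removed at frequencies where its transform exceeds this floor.

We prove that nothing more can be recovered by constructing finite Markov decision processes (MDPs) with exactly equal fixed points. Raising the integer order widens the blur and lowers the floor, and the second effect is the stronger one.

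**Related Work** Rowland et al. (2018) bound the squared Cramér error of the categorical fixed point by $\Delta H$, and Rowland et al. (2024) use this bound in their sample-complexity analysis. Decoding a distribution from learned statistics is studied by Rowland et al. (2019) and Wenliang et al. (2024). Farahmand (2019) and Cai et al. (2026) learn characteristic functions directly. None of these works determines which return laws share a categorical fixed point.

Several ingredients are classical:

- The description of B-spline weights as dithered rounding, its analysis by Poisson summation, and the effect of a random grid offset come from quantization theory (Schuchman, 1964; Wannamaker et al., 2000). Lipshitz et al. (2004) treat dither in recursive filters.
- We produce grid offsets by potential-based shaping (Ng et al., 1999).
- Factors of $1/\sqrt{\log}$ are familiar from Gaussian deconvolution, where sampling error sets the floor (Dedecker & Michel, 2013).
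- Measuring information by the diameter of indistinguishable inputs is standard in optimal recovery (Micchelli & Rivlin, 1977).

**Organization of the Paper** Section 2 gives the setting and two analytic lemmas. Section 3 establishes the cutoff and the sharp constant. Section 4 treats perturbed rewards, and Section 5 discusses limitations.

## 2 Background and Preliminaries

We consider finite MDPs with a fixed policy and a joint kernel for the reward and the next state, as in Rowland et al. (2018). With $b_r(z)=r+\gamma z$, the return distribution function $\eta^\pi$ is the fixed point of

$$
(\mathcal T^\pi\eta)(x,a)=\mathbb E\big[(b_{r_0})_\#\eta(X_1,A_1)\mid X_0=x,\ A_0=a\big].
$$

Outside superscripts, $\pi$ is the circle constant. For possibly signed measures of equal mass, put $w_1(\mu,\nu)=\|F_\mu-F_\nu\|_1$ and $\ell_2(\mu,\nu)=\|F_\mu-F_\nu\|_2$, where $F$ denotes the distribution function. Probability measures satisfy $\ell_2^2\le w_1$.

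**Definition 1** (Inge et al., 2026)**.** Let $W_k$ be the density of a sum of $2k$ independent uniform variables on $[-\frac12,\frac12]$. For $\alpha\ge1$ set

$$
k=\lfloor\alpha\rfloor,\qquad K=\lceil\alpha\rceil,\qquad \lambda=\alpha-k,\qquad W=(1-\lambda)W_k+\lambda W_{k+1}.
$$

The measure $\Psi_\alpha\nu$ gives mass $\int W(z/\Delta-j)\,\nu(dz)$ to $j\Delta$. Mass beyond either end of the grid is clipped to that end. We write $\eta_\alpha$ for the fixed point of $\Psi_\alpha\mathcal T^\pi$.

The density $W$ has variance $\alpha/6$ and support $[-K,K]$. Without clipping, $\Psi_\alpha$ preserves means (Inge et al., 2026, Propositions 4 and 7).

**Assumption 1.** The admissible rewards form an interval $[-R,R]$ with $R\ge(K+2)\Delta$. The grid is a finite interval of $\Delta\mathbb Z$ containing every lattice point of modulus at most $(R+(K+1)\Delta)H$. The update is applied in every state, including absorbing ones.

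This assumption is in force throughout. The parameters $R$ and $\Delta$, and the grid, may vary with $H$.

**Definition 2** (Ambiguity)**.** Two laws are *confusable* if they are the return laws, at the same state–action pair, of two MDPs with policies whose fixed points $\eta_\alpha$ agree at every state–action pair. The *ambiguity* $\mathcal E_\alpha$ is the supremum of $w_1$ over confusable pairs.

Any rule that estimates return laws from $\eta_\alpha$ has worst-case error at least $\mathcal E_\alpha/2$. Our upper bounds will use only the histogram at the pair in question.

By scaling, we take $\Delta=1$ in all lemmas and proofs. We write $L=\log H$ and assume that $H$ is large. Constants $c,C>0$ and terms $o(1)$ may depend on $\alpha$ and other fixed parameters. They do not depend on the MDP, on $R$, or on the grid.

### 2.1 Fourier Tools

We use $\hat f(\omega)=\int e^{i\omega z}f(z)\,dz$. Fix an even Schwartz probability density $\chi$ with $\chi(0)>0$ and $\operatorname{supp}\hat\chi\subset[-1,1]$.

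**Lemma 1.**

(i) Let $f=f_H$ be smooth on a fixed compact interval. Suppose that $\|f\|_\infty\le H^{-a+o(1)}$, and that $\|f^{(q)}\|_\infty\le H^{b+o(1)}$ for each $q$, with $b$ independent of $q$. Then $\|f^{(q)}\|_\infty\le H^{-a+o(1)}$ for each $q$.

(ii) Let $\Omega>0$. If $\xi\mapsto\hat g(\Omega\xi)$ is supported in a fixed compact set and has $C^q$ norm at most $A$, then $|g(z)|\le CA\,\Omega(1+\Omega|z|)^{-q}$.

*Proof.* For (i), take $n$ arbitrarily large in the Landau–Kolmogorov inequality on an interval,

$$
\|f^{(q)}\|_\infty\le C_n\big(\|f\|_\infty+\|f\|_\infty^{1-q/n}\|f^{(n)}\|_\infty^{q/n}\big).
$$

For (ii), integrate by parts in the inversion formula. ∎

We also need a theorem of Sz.-Nagy (see Bhatia, 1997, Chapter VII). It states that the infimum of $\|v\|_1$, over $v\in L^1(\mathbb R)$ with $\hat v(\xi)=i/\xi$ for $|\xi|\ge1$, equals $\pi/2$.

**Lemma 2.** For each $\varepsilon>0$ there is a real Schwartz function $Q$ with $\int Q=1$, $\operatorname{supp}\hat Q\subset(-1,1)$, and $w_1(Q,\delta_0)<\pi/2+\varepsilon$.

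*Proof.* Taking a real part and dilating, we obtain $c\in(\frac12,1)$ and a real $v$ with $\|v\|_1<\pi/2+\varepsilon$ and $\hat v(\xi)=i/\xi$ for $|\xi|\ge c$.

Put $Q_0(z)=\chi(z/2)/2$ and $v_0=\mathbf 1_{[0,\infty)}-F_{Q_0}$. Then $\hat v_0=(i/\xi)(1-\hat Q_0)$, so the transform of $v-v_0$ is supported in $[-c,c]$. For small $t>0$, the function

$$
u_t(z)=(v-v_0)(z)\,\chi(tz)/\chi(0)
$$

has a smooth transform supported in $(-1,1)$. Take $Q=Q_0-u_t'$. Then $\mathbf 1_{[0,\infty)}-F_Q=v_0+u_t$, which tends to $v$ in $L^1$ as $t\to0$. ∎

## 3 The Resolution of CBS Fixed Points

We first show how rewards can steer the rounding error without changing the return. We then measure that freedom in the Fourier domain.

### 3.1 Rounding Error and Exact Coincidences

For a reward sequence $\mathbf r=(r_0,r_1,\dots)$ in $[-R,R]$, let $G_t=\sum_{s\ge0}\gamma^sr_{t+s}$.

**Lemma 3.** The histogram

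$$
h(\mathbf r)=\lim_{T\to\infty}\Psi_\alpha(b_{r_0})_\#\cdots\Psi_\alpha(b_{r_{T-1}})_\#\delta_0
$$

exists and is continuous in $\mathbf r$ for the product topology. In every MDP, $\eta_\alpha(x,a)=\mathbb E[h(\mathbf r)\mid x,a]$.

Moreover, $h(\mathbf r)$ is the law of $G_0+Y_0$, where $(Y_t)$ is a Markov chain running backward in time with

$$
\mathbb P(Y_t=y\mid Y_{t+1})=W(y-\gamma Y_{t+1}),\qquad y\in\mathbb Z-G_t. \tag{1}
$$

The law of $Y_t$ depends only on $(G_s\bmod1)_{s\ge t}$, and

$$
|Y_t|\le KH,\qquad \mathbb EY_t=0,\qquad \mathbb E|Y_t|^q\le C_qH^{q/2}\quad(q\ge1). \tag{2}
$$

*Proof.* Before clipping, $\Psi_k\delta_z$ is the law of the integer nearest to $z$ plus a sum of $2k-1$ uniform variables. This couples the measures $\Psi_\alpha\delta_z$ monotonically in $z$. By mean preservation, the coupling for $z,z'$ has cost $|z-z'|$. Clipping is 1-Lipschitz, so each update is a $\gamma$-contraction in $w_1$.

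The limit is therefore uniform in $\mathbf r$, and $\eta_\alpha$ is unique. Linearity and the Markov property show that $\mathbb E[h(\mathbf r)\mid x,a]$ solves the fixed-point equation.

The interval $|z|\le(R+K)H$ is invariant, so clipping never occurs. Subtracting $G_t$ from the rounded value at time $t$ gives (1). By contraction, starting (1) from $Y_T=0$ gives the same limit, so only the residues matter. Finally,

$$
Y_t=\sum_{s\ge t}\gamma^{s-t}(Y_s-\gamma Y_{s+1}).
$$

The brackets are backward martingale differences bounded by $K$, and the Azuma–Hoeffding inequality gives (2). ∎

The next lemma lets us work with arbitrary random reward sequences.

**Lemma 4.** Let $P,\tilde P$ be laws on reward sequences with $\mathbb E_Ph=\mathbb E_{\tilde P}h$. Then their return laws can be approximated arbitrarily well in $w_1$ by a confusable pair.

*Proof.* Call a law *simple* if it is supported on finitely many sequences, each eventually zero. Truncating and discretizing the rewards gives simple laws $P_n,\tilde P_n$ whose return laws and mean histograms converge to those of $P,\tilde P$.

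The vectors $\mathbb E_Sh-\mathbb E_{\tilde S}h$, with $S,\tilde S$ simple, form a symmetric convex set in a finite-dimensional space. This set is therefore a neighborhood of $0$ in its linear span. It contains $d_n=\mathbb E_{P_n}h-\mathbb E_{\tilde P_n}h$, and $d_n\to0$.

Hence, for any $\varepsilon>0$ and all large $n$, we can write $-d_n/\varepsilon=\mathbb E_Sh-\mathbb E_{\tilde S}h$. The simple laws

$$
\frac{P_n+\varepsilon S}{1+\varepsilon},\qquad \frac{\tilde P_n+\varepsilon\tilde S}{1+\varepsilon}
$$

have exactly the same mean histogram. Since returns are bounded, their return laws are as close to the original ones as we wish.

Realize these two laws by two actions at an initial state that is never revisited. Each action selects a finite deterministic chain at random, ending in a zero-reward absorbing state. Exchanging the two actions gives a second MDP with the same $\eta_\alpha$ everywhere. ∎

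Let $\varphi^\circ$ be the characteristic function of $Y_0$ when every $G_t$ is an integer. Define

$$
\Phi_t(\omega)=\prod_{0\le s<t}\hat W(\gamma^s\omega),\qquad \Phi=\lim_{t\to\infty}\Phi_t .
$$

**Lemma 5.** There are probability laws $\rho_0,\rho_1$ on $[-KH,KH]$ with

$$
\hat\rho_0(\omega)=\varphi^\circ(\gamma\omega),\qquad \hat\rho_1(\omega)=\Phi(\gamma\omega),
$$

which have the following property. Let $\mu_0,\mu_1$ be nonnegative measures on $|z|\le(K+1)H$ whose masses sum to one. Then some random reward sequence has return law $\mu_0+\mu_1$ and mean histogram

$$
\Psi_\alpha(\mu_0*\rho_0+\mu_1*\rho_1).
$$

*Proof.* By mixing, it suffices to treat $\mu_i=\delta_z$ for one $i\in\{0,1\}$. Write $z=n+v_0$ with $n\in\mathbb Z$ and $|v_0|\le\frac12$. For $t\ge1$, take $v_t=0$ if $i=0$. If $i=1$, take the $v_t$ independent and uniform on $[-\frac12,\frac12]$. Set

$$
r_t=(n+v_t)-\gamma(n+v_{t+1}).
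$$

Then $G_t=n+v_t$ and $|r_t|\le|z|/H+1\le R$.

The mean histogram is $\Psi_\alpha$ applied to the law of $z+\gamma Y_1$. Let $\rho_i$ be the law of $\gamma Y_1$, which does not depend on $z$. For $i=0$ its transform is as claimed by definition. For $i=1$, averaging (1) over $v_t$ shows that $Y_t-\gamma Y_{t+1}$ has density $W$, independently of $(Y_s)_{s>t}$. This gives the product formula. ∎

Since convolution commutes, the return and the rounding error can exchange roles. This already settles the low orders.

**Proposition 1.** For fixed $1\le\alpha<2$, we have $\mathcal E_\alpha=\Theta(\Delta\sqrt H)$. The supremum of $\ell_2^2$ over confusable pairs has the same order.

*Proof.* By (2), $w_1(\eta_\alpha(x,a),\eta^\pi(x,a))\le C\sqrt H$. This gives both upper bounds.

In Lemma 5, the choices $(\mu_0,\mu_1)=(\rho_1,0)$ and $(0,\rho_0)$ give the same histogram. By Lemma 4, it remains to show that $\ell_2^2(\rho_0,\rho_1)\ge c\sqrt H$.

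The variance of $\Psi_\alpha\delta_z$ is $(1-\lambda)\{z\}(1-\{z\})+\lambda/3$, where $\{z\}$ is the fractional part. At $z=\gamma y$ with $y\in\mathbb Z$, this is at most $|y|/H+\lambda/3$. Consequently,

$$
\int z^2\,d\rho_0\le\frac{\gamma^2}{1-\gamma^2}\Big(\frac\lambda3+\frac C{\sqrt H}\Big),\qquad
\int z^2\,d\rho_1=\frac{\gamma^2}{1-\gamma^2}\cdot\frac{1+\lambda}6 .
$$

These differ by at least $cH$, because $\lambda<1$. Splitting at $|z|=M\sqrt H$, and using Cauchy–Schwarz and the third moments in (2), we get

$$
cH\le2\int|z|\,|F_{\rho_0}-F_{\rho_1}|\,dz\le C(M\sqrt H)^{3/2}\ell_2(\rho_0,\rho_1)+CH/M .
$$

A large constant $M$ gives the claim. ∎

### 3.2 The Aliasing Floor

With $s(\omega)=\sin(\omega/2)/(\omega/2)$, we have $(1-\lambda)s^{2k}\le\hat W\le s^{2k}$. In particular, $\hat W\ge0$. Also,

$$
|s(\omega+2\pi j)|\le\frac{|\omega|}{\pi|j|}\qquad(|\omega|\le\pi,\ j\ne0). \tag{3}
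$$

For complex $\omega$ near zero, $\log\hat W(\omega)=-\alpha\omega^2/12+O(|\omega|^4)$. Hence

$$
\log\Phi(\omega)=-\frac{\alpha H\omega^2}{24}+O(|\omega|^2+H|\omega|^4),\qquad |(\log\Phi)'(\omega)|\le CH|\omega|. \tag{4}
$$

**Lemma 6.** Fix $\mathbf r$, and put $\varphi_t(\omega)=\mathbb Ee^{i\omega Y_t}$ and $e_{t,j}=e^{2\pi ij(G_t-G_{t+1})}$. Then

$$
\varphi_t(\omega)=\sum_{j\in\mathbb Z}e_{t,j}\,\hat W(\omega+2\pi j)\,\varphi_{t+1}\Big(\gamma\omega-\frac{2\pi j}H\Big), \tag{5}
$$

$$
\varphi_0(\omega)-\Phi(\omega)=\sum_{t\ge0}\Phi_t(\omega)\sum_{j\ne0}e_{t,j}\,\hat W(\gamma^t\omega+2\pi j)\,\varphi_{t+1}\Big(\gamma^{t+1}\omega-\frac{2\pi j}H\Big). \tag{6}
$$

*Proof.* Poisson summation in (1) gives

$$
\varphi_t(\omega)=\sum_je^{2\pi ijG_t}\,\hat W(\omega+2\pi j)\,\varphi_{t+1}\big(\gamma(\omega+2\pi j)\big).
$$

Since $Y_{t+1}\in\mathbb Z-G_{t+1}$, we have $\varphi_{t+1}(\xi+2\pi j)=e^{-2\pi ijG_{t+1}}\varphi_{t+1}(\xi)$. This proves (5).

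Now iterate the term $j=0$. The remainder $\Phi_T(\omega)\varphi_T(\gamma^T\omega)$ tends to $\Phi(\omega)$ by (2), and the series converges absolutely by (3). ∎

For the rest of this section let $\alpha\ge2$, and define

$$
\beta=2k-\frac32,\qquad \Omega=\sqrt{\frac{24\beta\log H}{\alpha H}} .
$$

By (4), $\log\Phi(\Omega\xi)=-\beta L\xi^2+o(1)$ on every fixed complex disc. Cauchy's estimates then give, for bounded real $\xi$ and each $q$,

$$
\Phi(\Omega\xi)=(1+o(1))H^{-\beta\xi^2},\qquad \big|\partial_\xi^q\,[\Phi(\Omega\xi)^{\pm1}]\big|\le H^{\mp\beta\xi^2+o(1)}. \tag{7}
$$

The same holds with $\gamma\Omega$ in place of $\Omega$.

**Proposition 2.** Let $\alpha\ge2$ and fix $M>1$.

(i) Uniformly in $\mathbf r$ and $|\omega|\le M\Omega$,

$$
|\varphi_0(\omega)-\Phi(\omega)|\le H^{-1+o(1)}\Phi(\omega)+H^{-\beta+o(1)} .
$$

(ii) For $\Omega/M\le|\omega|\le M\Omega$, we have $\varphi^\circ(\omega)\ge cH^{-\beta}/L$.

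*Proof.* (i) Put $\bar\varphi=\sup_{\mathbf r}|\varphi_0|$, which bounds every $|\varphi_t|$. Let

$$
J=\sqrt H/L,\qquad d=2\pi J/H,\qquad I_n=\{\omega:|\omega|\le L/\sqrt H-nd\}.
$$

Suppose that $\bar\varphi\le2\Phi+B$ on $I_n$, and take $\omega\in I_{n+1}$.

By (3) and $|\varphi_{t+1}|\le1$, the terms of (6) with $|j|>J$ contribute at most

$$
CH|\omega|^{2k}J^{1-2k}\le CL^{4k}H^{-\beta}=:E .
$$

For $0<|j|\le J$, the argument $\gamma^{t+1}\omega-2\pi j/H$ lies in $I_n$ and within $2d$ of $\gamma^t\omega$. On $I_0$, the function $\log\Phi$ is $CL\sqrt H$-Lipschitz. Therefore

$$
\Phi_t(\omega)\,\Phi(\gamma^{t+1}\omega-2\pi j/H)\le C\,\Phi_t(\omega)\Phi(\gamma^t\omega)=C\,\Phi(\omega).
$$

By (3), these terms contribute at most $\theta(\Phi(\omega)+B)$, where $\theta=CL^{2k}H^{1-k}\le H^{-1+o(1)}$.

Thus $|\varphi_0-\Phi|\le\theta\Phi+\theta B+E$ on $I_{n+1}$, and the hypothesis holds there with $\theta B+E$ in place of $B$. Start from $B=1$ and repeat $2k$ times. The final constant is at most $\theta^{2k}+2E\le3E$, and $I_{2k}$ contains $[-M\Omega,M\Omega]$.

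(ii) When every $G_t$ is an integer, all phases $e_{t,j}$ equal one. The function $\varphi^\circ$ is the limit of the recursion (5) started from the constant $1$, so it is even and nonnegative. By (6), $\varphi^\circ\ge\Phi$ everywhere. We insert this bound in (6) and keep only some of the terms.

Let $\omega>0$ and $t\le H/L$. Then $\gamma^{t+1}\ge\frac12$ and $\Phi_t(\omega)\ge e^{-Ct\omega^2}\ge c$. At least $\sqrt H/4$ integers $j$ satisfy

$$
|\gamma^{t+1}\omega-2\pi j/H|\le H^{-1/2}.
$$

For each of them, the last factor in (6) is at least $c$ by (4). They also satisfy $1\le j\le H\omega$, so

$$
\hat W(\gamma^t\omega+2\pi j)\ge c(\omega/j)^{2k}\ge cH^{-2k}.
$$

Summing gives $\varphi^\circ(\omega)\ge c\,(H/L)\,H^{1/2}H^{-2k}$. ∎

### 3.3 An Ideal Low-Pass Filter

We can now characterize the limits of confusable pairs completely.

**Theorem 1.** Fix $\alpha\ge2$, suppose Assumption 1 holds, and let $\nu,\tilde\nu$ be probability laws on $\mathbb R$. The following are equivalent.

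(a) There are confusable pairs whose images under $z\mapsto\Omega z/\Delta$ converge weakly to $(\nu,\tilde\nu)$ as $H\to\infty$.

(b) The characteristic functions of $\nu$ and $\tilde\nu$ agree on $[-1,1]$.

*Proof.* *(a) implies (b).* Let $\omega=\Omega\xi$ with $|\xi|<1$. By Proposition 2(i) and (7), $\varphi_0(\omega)/\Phi(\omega)\to1$ uniformly in $\mathbf r$. Lemma 3 gives

$$
\widehat{\eta_\alpha(x,a)}(\omega)/\Phi(\omega)=\widehat{\eta^\pi(x,a)}(\omega)+o(1).
$$

The left side is the same in both MDPs. The limiting characteristic functions therefore agree on $(-1,1)$, and by continuity on $[-1,1]$.

*(b) implies (a).* We proceed in three steps.

*Reduction.* The set of pairs satisfying (a) is weakly closed. Apply the following operations to both laws: scale by $1/(1+2\varepsilon)$, multiply by $\chi(\varepsilon z)$, normalize, and convolve with $\chi(z/\varepsilon)/\varepsilon$.

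After the multiplication, the difference of the transforms is smooth and vanishes on $[-1-\varepsilon,1+\varepsilon]$. In particular, the two normalizing constants agree. As $\varepsilon\to0$, the modified laws converge weakly to the original ones.

We may therefore assume that the laws have densities $p,\tilde p$, and that $g=\widehat{p-\tilde p}$ is smooth and supported in $S=\{1+\varepsilon\le|\xi|\le M\}$. Put $p_H(z)=\Omega p(\Omega z)$, and define $\tilde p_H$ likewise.

*Division by $\hat\rho_0$.* Let $f(\xi)=\hat\rho_0(\Omega\xi)$. Proposition 2 and (7) give $f=H^{-\beta+o(1)}$ on $S$. By (2),

$$
|f^{(q)}|\le C_q(\Omega\sqrt H)^q=H^{o(1)}.
$$

Lemma 1(i) improves this to $H^{-\beta+o(1)}$ on $S$. Hence each derivative of $1/f$ is at most $H^{\beta+o(1)}$ there.

Define a real Schwartz function $\zeta$ by $\hat\zeta(\Omega\xi)=g(\xi)/f(\xi)$. Then $\rho_0*\zeta=p_H-\tilde p_H$. Lemma 1(ii) and (7) give

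$$
\|\rho_1*\zeta\|_1\le H^{\beta-\beta(1+\varepsilon)^2+o(1)},\qquad
\int_{|z|>H}|\zeta|\le H^{\beta+(1-q)/2+o(1)} . \tag{8}
$$

Both bounds tend to zero if $q$ is large.

*Exact cancellation.* Let a bar denote restriction to $[-H,H]$, and put

$$
u=\rho_0*\bar\zeta-(\bar p_H-\bar{\tilde p}_H),\qquad v=\rho_1*\bar\zeta .
$$

By (8) and $\Omega H\to\infty$, both functions tend to zero in $L^1$. Using positive and negative parts, define

$$
\mu_0=v^-,\qquad \mu_1=\bar p_H+u^+,\qquad \tilde\mu_0=v^+,\qquad \tilde\mu_1=\bar{\tilde p}_H+u^- .
$$

These measures are nonnegative and supported in $|z|\le(K+1)H$. They satisfy

$$
(\mu_0-\tilde\mu_0)*\rho_0+(\mu_1-\tilde\mu_1)*\rho_1=-\rho_1*\bar\zeta*\rho_0+\rho_0*\bar\zeta*\rho_1=0 .
$$

In particular, $\mu_0+\mu_1$ and $\tilde\mu_0+\tilde\mu_1$ have the same mass, which tends to one.

After normalization, Lemma 5 gives two random reward sequences with identical mean histograms. Their return laws differ from $p_H$ and $\tilde p_H$ by $o(1)$ in total variation. Lemma 4, applied with accuracy $1/H$, completes the proof. ∎

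### 3.4 The Sharp Constant and an Optimal Decoder

**Theorem 2.** Fix $\alpha\ge2$ and suppose Assumption 1 holds. As $H\to\infty$,

$$
\mathcal E_\alpha\sim\frac{\pi\Delta}{\Omega}=\pi\Delta\sqrt{\frac{\alpha}{12\,(4\lfloor\alpha\rfloor-3)}\cdot\frac H{\log H}} .
$$

For every $\varepsilon>0$ and all large $H$, there is a signed kernel $D$ of mass one, depending only on $\alpha,\gamma,\Delta,\varepsilon$, such that $\|D\|_1\le H^\beta$ and

$$
w_1\big(D*\eta_\alpha(x,a),\ \eta^\pi(x,a)\big)\le\Big(\frac\pi2+\varepsilon\Big)\frac\Delta\Omega \tag{9}
$$

in every MDP and at every state–action pair.

*Proof.* *Upper bound.* Take $Q$ from Lemma 2 with tolerance $\varepsilon/2$, and choose $c<1$ with $\operatorname{supp}\hat Q\subset[-c,c]$. Define

$$
\hat D(\Omega\xi)=\hat Q(\xi)/\Phi(\Omega\xi).
$$

By (7) and Lemma 1(ii), $\|D\|_1\le H^{\beta c^2+o(1)}\le H^\beta$.

Fix $\mathbf r$ and put $f(\xi)=\varphi_0(\Omega\xi)/\Phi(\Omega\xi)-1$ on $[-c,c]$. Proposition 2(i) gives $|f|\le H^{-a+o(1)}$ with $a=\min\{1,\beta(1-c^2)\}>0$. By (2) and (7), each derivative of $f$ is at most $H^{\beta+o(1)}$. Lemma 1(i) then gives $\|f\|_{C^3}=o(1)$, uniformly in $\mathbf r$.

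With $Q_H(z)=\Omega Q(\Omega z)$, we have

$$
D*h(\mathbf r)=\delta_{G_0}*(Q_H+u),\qquad \hat u(\Omega\xi)=\hat Q(\xi)f(\xi).
$$

Since $f(0)=0$, the transform

$$
\widehat{F_u}(\Omega\xi)=\frac i\Omega\,\hat Q(\xi)\,\frac{f(\xi)}\xi
$$

has $C^2$ norm $o(1/\Omega)$. Lemma 1(ii) gives $\|F_u\|_1=o(1/\Omega)$. Hence

$$
w_1(D*h(\mathbf r),\delta_{G_0})\le(\pi/2+\varepsilon)/\Omega .
$$

Averaging over $\mathbf r$ proves (9). The triangle inequality then gives $\limsup\Omega\mathcal E_\alpha\le\pi$.

*Lower bound.* Let $0<\varepsilon<\pi$ and $d=\pi-\varepsilon$. For $|\xi|\le1$, Poisson summation gives

$$
\sum_j(-1)^j\chi(\varepsilon j)e^{idj\xi}=\frac1\varepsilon\sum_l\hat\chi\Big(\frac{d\xi+\pi+2\pi l}\varepsilon\Big)=0 .
$$

Consider the measures $\sum_{j\text{ even}}\chi(\varepsilon j)\delta_{dj}$ and $\sum_{j\text{ odd}}\chi(\varepsilon j)\delta_{dj}$. They have equal mass, and after normalization they satisfy Theorem 1(b).

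The bounded 1-Lipschitz function $\operatorname{dist}(z,2d\mathbb Z)$ has mean $0$ under the first law and mean $d$ under the second. Theorem 1 therefore gives $\liminf\Omega\mathcal E_\alpha\ge d$. Now let $\varepsilon\to0$. ∎

For $\alpha=2,3,4$, the coefficient of $\Delta\sqrt{H/\log H}$ equals $\pi/\sqrt{30}$, $\pi/6$ and $\pi/\sqrt{39}$. It decreases to $\pi/\sqrt{48}$ along the integers. It increases between consecutive integers, because interpolation adds variance while keeping the aliasing exponent of the rougher spline.

The supremum of $\ell_2^2$ over confusable pairs also has order $\Delta/\Omega$. The upper bound follows from $\ell_2^2\le w_1$, and the lower bound from Theorem 1 and Fatou's lemma.

## 4 Perturbed Rewards

The floor in Proposition 2 comes from distant aliases, which the algebraic decay of $\hat W$ does not suppress. Smooth reward noise does suppress them, even when its amplitude is an arbitrarily small fixed fraction of a grid cell.

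**Definition 3.** A *weak smooth noise* is an even probability density $\psi$, supported in $[-\tau,\tau]$ with $\tau<1/6$, that has the following decay. For every $\vartheta\in(0,1)$ there is $c_\vartheta>0$ with

$$
|\hat\psi(\omega)|\le e^{-c_\vartheta|\omega|^\vartheta}\qquad(|\omega|\ge\pi).
$$

Such densities exist for every $\tau\in(0,1/6)$. Following Ingham (1934), convolve centered uniform densities whose widths are proportional to $1/(n\log^2(n+1))$. For large $|\omega|$, at least $c|\omega|/\log^2|\omega|$ of their transforms have modulus at most $\frac12$.

**Theorem 3.** Fix an integer $\alpha=k\ge1$ and a weak smooth noise $\psi$. Consider MDPs satisfying Assumption 1, and add independent noise $\Delta N$, with $N\sim\psi$, to every reward. Let $\mathcal C_k$ be the supremum of $\ell_2^2$ between the *clean* return laws, at a common state–action pair, of two MDPs whose *perturbed* fixed points coincide. As $H\to\infty$,

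$$
\mathcal C_1=\Theta(\Delta\sqrt H),\qquad \mathcal C_k=O\big(\Delta H^{1/(2k)}\big)\quad(k\ge2).
$$

*Proof.* The perturbed update equals the clean update with kernel $W=W_k*\psi$. Lemmas 3–6 hold for this kernel with the same proofs, and with $(k+\tau)H$ as the bound on $|Y_t|$. The spare cell per step in Assumption 1 prevents clipping. We define $\Phi$ and $\bar\varphi=\sup_{\mathbf r}|\varphi_0|$ using this kernel. Near zero, $\Phi$ is positive and decreasing in $|\omega|$, and $|(\log\Phi)'|\le CH|\omega|$.

*The case $k=1$.* Let $\sigma^2$ be the variance of $\psi$. Under integer offsets, the one-step variance is at most $\sigma^2+\tau+|Y_{t+1}|/H$. Under uniform offsets it is $\sigma^2+1/6$. Since $\tau<1/6$, the proof of Proposition 1 applies.

*The case $k\ge2$.* Let $\omega_0=c_0H^{-1/(2k)}$ for a small constant $c_0$, and define

$$
V(\omega)=\Phi\big(\min\{\operatorname{dist}(\omega,2\pi\mathbb Z),\,\omega_0\}\big),\qquad A=\sup_\omega\frac{\bar\varphi(\omega)}{V(\omega)}<\infty .
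$$

Both $V$ and $\bar\varphi$ are $2\pi$-periodic. We claim that $A\le2$.

The function $\log V$ is $CH\omega_0$-Lipschitz and has oscillation at most $CH\omega_0^2$. With $\vartheta=1-1/(2k)$, a shift by $2\pi j/H$ therefore changes it by at most

$$
C\min\{\omega_0|j|,\,H\omega_0^2\}\le C\omega_0^{2-\vartheta}H^{1-\vartheta}|j|^\vartheta=o(1)\,|j|^\vartheta .
$$

The decay of $\hat\psi$ absorbs this change. For large $H$, all $|\omega|\le\pi$ and all $j$,

$$
|\hat W(\omega+2\pi j)|\;V(\gamma\omega-2\pi j/H)\le s(\omega+2\pi j)^{2k}\,V(\gamma\omega). \tag{10}
$$

First let $|\omega|\le\omega_0/\gamma$. Then

$$
\Phi_t(\omega)V(\gamma^{t+1}\omega)=\Phi(\omega)/\hat W(\gamma^t\omega)\le2\Phi(\omega).
$$

Combining (3), (6) and (10) gives

$$
|\varphi_0(\omega)-\Phi(\omega)|\le CAH|\omega|^{2k}\,\Phi(\omega), \tag{11}
$$

with $C$ independent of $c_0$. For small $c_0$, it follows that $\bar\varphi\le(1+A/2)V$ in this range.

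Next let $\omega_0/\gamma\le|\omega|\le\pi$. Here $V(\gamma\omega)=V(\omega)$, so (5) and (10) give

$$
\frac{\bar\varphi(\omega)}{V(\omega)}\le A\sum_js(\omega+2\pi j)^4=A\,\frac{2+\cos\omega}3\le A\,\frac{2+\cos\omega_0}3 .
$$

The equality is Poisson summation for $W_2$. The last factor is strictly less than one, so the supremum defining $A$ comes from the first range. Thus $A\le1+A/2$, which proves the claim.

By (11), dividing the transform of the perturbed fixed point by $\Phi$ recovers the clean characteristic function to within $CH|\omega|^{2k}$ on $|\omega|\le\omega_0$. For clean laws $\nu,\tilde\nu$ with the same perturbed fixed point, Plancherel's theorem gives

$$
\ell_2^2(\nu,\tilde\nu)=\frac1{2\pi}\int\frac{|\widehat{\nu-\tilde\nu}(\omega)|^2}{\omega^2}\,d\omega
\le CH^2\omega_0^{4k-1}+\frac C{\omega_0}\le CH^{1/(2k)}. \qquad∎
$$

## 5 Discussion and Conclusion

The Cramér projection is the best one-step approximation on the grid. At long horizons and under Assumption 1, however, its fixed point is more ambiguous in the worst case than that of any CBS operator of order $\alpha\ge2$. For those operators we have identified the information that survives and an asymptotically optimal decoder.

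Since (9) is uniform over MDPs, it also applies to an empirical model. The sampling error of that model's return law then adds to the bound and is not amplified by the decoder.

The results have limitations:

- They are asymptotic, and we make no claim about moderate discount factors or neural function approximation.
- They do not cover clipped grids, or implementations that fix terminal states at $\delta_0$, where the blur depends on the episode length.
- The decoder in Theorem 2 returns a signed measure. Our bound $H^\beta$ on its amplification of numerical error grows with the order.
- The argument for Theorem 3 divides by quantities as small as $\exp(-\Theta(H^{1-1/k}))$, so it establishes identifiability only. We have not shown that its exponent $1/(2k)$ is sharp for $k\ge2$.
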